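\documentclass[11pt]{article}
\usepackage[paper=letterpaper,centering,margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\begin{document}

\title{A Sharp Regret Theorem for Unmodified Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well $Q$-learning performs when it follows its own greedy policy and uses no exploration bonus.
With a suitable initial value and step size, its regret over $T$ steps is
$\tilde O(d^{1/(2+\beta)}T^{(1+\beta)/(2+\beta)})$
on every Markov decision process with $d$ state-action pairs and discount factor $\beta$.
No mixing or reachability condition is needed.
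We prove a lower bound that matches this up to logarithms. It holds for every step-size sequence indexed by visit counts, every $\varepsilon$-greedy schedule and every bounded non-negative initial value.
Thus the original algorithm explores efficiently, but no such tuning gives it $\sqrt T$ regret.
\end{abstract}

\section{Introduction}

$Q$-learning keeps a table of action values and moves one entry towards a sampled target at each step. In ordinary use, the same table chooses the actions: the learner takes an action with the largest entry, apart from occasional random steps. The policy that generates the data is therefore a discontinuous function of the estimates.

Most finite-time theory removes this feedback by fixing the policy. \cite{walton} allows the policy to change, and uses an adiabatic theorem to show that TD-learning and $Q$-learning still track their targets. His result asks that the policy changes slowly, that it is set by a separate mechanism, and that no stationary probability decays too quickly. He leaves open the case where the policy depends on the learner. A greedy policy violates all three conditions. It can switch at every step, it is driven by the noise in the table, and it can abandon an action for good.

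With feedback, the natural measure of performance is regret, the reward lost while learning. Regret bounds that are polynomial in the size of the problem are known for variants of $Q$-learning that add a bonus to the target \citep{jin}. For the algorithm without a bonus, the first sublinear bounds are recent and rest on mixing estimates \citep{singh}. Those authors ask whether the regret can be brought down to $\tilde O(T^{2/3})$.

We find the optimal worst-case exponent, and it is smaller than $2/3$. Informally, our results are as follows. Let rewards lie in $[0,1]$, let $\beta$ be the discount factor and let $d$ be the number of state-action pairs. Start every entry at $1/(1-\beta)$. (For a problem posed with costs, this is the table of zeros.) Give the $n$-th update of an entry the step size $1/(m+(1-\beta)n)$, where $m$ is chosen from $T$, $d$ and $\beta$, and act greedily. Then on \emph{every} Markov decision process
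\begin{equation}\label{eq:informal}
\Reg(T)=\tilde O\left(\frac{1}{\beta(1-\beta)}\; d^{\frac{1}{2+\beta}}\;T^{\frac{1+\beta}{2+\beta}}\right).
\end{equation}
Conversely, the powers of $d$ and $T$ cannot be improved by any other sequence of step sizes, any schedule of $\varepsilon$-greedy exploration, or any other bounded non-negative initial value. Algorithms with bonuses attain $\tilde O(\sqrt{dT})$, so \eqref{eq:informal} also measures what a bonus is worth.

The exponent arises because the table forgets its initial value at two different speeds. Suppose that an action whose successors are being learned along with it retains a fraction $\Pi_n$ of its initial error after $n$ updates. An action whose successors are already known then retains at most $\Pi_n^{1/(1-\beta)}$. If this second quantity is below the noise level $n^{-1/2}$, a good action can be abandoned, at a cost of $Tn^{-1/2}$. If it is not, then $\Pi_n\geq n^{-(1-\beta)/2}$, and a bad action of the first kind costs $n\Pi_n\geq n^{(1+\beta)/2}$. The two costs balance at $n=T^{2/(2+\beta)}$.

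\subsection{Relevant Literature.}

$Q$-learning converges if every pair is visited infinitely often \citep{watkins,tsitsiklis}. Finite-time bounds with a generative model or a fixed policy are given by \cite{wainwright}, \cite{qu} and \cite{li}. Our step size is a shifted form of the rescaled linear step size used there. \cite{walton} treats slowly changing policies. \cite{nanda} treat policies that are Lipschitz functions of the table, with constants that depend on how well random actions explore. They leave $\varepsilon$-greedy policies open.

The closest regret bounds are those of \cite{singh}, for Boltzmann and smoothed $\varepsilon$-greedy policies. Besides the question about $T^{2/3}$, they ask for an extension to average rewards. Our setting differs from theirs in two ways that should be kept in mind: we start the table at the top of its range, whereas they avoid optimism altogether, and we let the step size depend on $T$. In return we need no condition on the decision process. Some optimism is unavoidable for $\varepsilon$-greedy learning at this generality, as the combination lock of \cite{whitehead} shows (see Lemma~\ref{lem:low}). \cite{dann} describe problems on which random exploration is enough.

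Optimistic initial values are a textbook heuristic \citep{sutton}. \cite{koenig} give polynomial bounds for them in deterministic problems, and \cite{szita} do so for a model-based algorithm. For greedy $Q$-learning on stochastic problems, \cite{evendar} show that sufficiently large initial values lead to a nearly optimal policy in the limit. We know of no earlier polynomial regret bound for this algorithm on general decision processes.

Modified forms of $Q$-learning do have such guarantees; see \cite{strehl}, \cite{jin}, \cite{wei} and, for the discounted regret used here, \cite{liu}. \cite{he} give nearly minimax bounds for a model-based method. Our upper bound follows the plan of \cite{jin}: bound the table from below, then sum its errors along the trajectory. What is new in it is that the decaying initial value does the work of the bonus. The construction in our lower bound, which uses the learner's own table as a timer, also appears to be new.

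\subsection{Outline.}
Section~\ref{sec:model} defines the model. In Section~\ref{sec:track}, Theorem~\ref{thm:track} bounds the table from below under an arbitrary policy. Section~\ref{sec:upper} proves the regret bound, Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves the matching lower bound, Theorem~\ref{thm:lower}. Section~\ref{sec:app} gives the minimax rate and a bound for average rewards.

\section{Model and Assumptions.}\label{sec:model}

We define the decision process in Section~\ref{sec:mdp}, the algorithm in Section~\ref{sec:q} and its regret in Section~\ref{sec:regret}.

\subsection{Markov Decision Processes}\label{sec:mdp}

There are finitely many states $s$, each with a finite set of actions $a$. We write $x=(s,a)$ for a pair and assume that there are at most $d$ pairs. Each use of $x$ produces a reward $r\in[0,1]$ and a next state $s'$. We construct the process by giving each pair its own i.i.d.\ sequence of outcomes $(r,s')$, which are revealed one at a time as the pair is used. The initial state is arbitrary. No other assumption is made.

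For a discount factor $\beta\in(0,1)$ we put
\[
H=\frac1{1-\beta},\qquad \theta=\frac{1+\beta}{2+\beta}\in\Big(\frac12,\frac23\Big).
\]
The optimal values are the unique solution of
\[
Q^\star(x)=\E_x[r+\beta V^\star(s')],\qquad V^\star(s)=\max_aQ^\star(s,a).
\]
They lie in $[0,H]$. The variable $r+\beta V^\star(s')$ lies in an interval of length
\[
\omega:=1+\beta\big(\max_sV^\star(s)-\min_sV^\star(s)\big)\leq H .
\]

\subsection{Tabular Q-learning}\label{sec:q}

The algorithm has an initial value $M\geq0$ and step sizes $\alpha_1,\alpha_2,\ldots\in[0,1]$. It starts from $Q_0\equiv M$. At time $t=0,1,\ldots$ it uses the pair $x_t=(s_t,a_t)$ and observes $(r_t,s_{t+1})$. Let $N_t(x)$ be the number of uses of $x$ before time $t$, and let $V_t(s)=\max_aQ_t(s,a)$. With $n=N_t(x_t)+1$, the update is
\begin{equation}\label{eq:update}
Q_{t+1}(x_t)=Q_t(x_t)+\alpha_n\big[r_t+\beta V_t(s_{t+1})-Q_t(x_t)\big].
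\end{equation}
The other entries do not change. All entries remain in $[0,W]$, where $W:=\max\{M,H\}$.

A \emph{policy} is any rule that chooses $a_t$ from the history and independent randomness. The \emph{$\varepsilon$-greedy policy} is specified by a deterministic sequence $\varepsilon_t\in[0,1]$. With probability $\varepsilon_t$, step $t$ is an \emph{exploration step} and the action is uniform. Otherwise the action is uniform among the maximizers of $Q_t(s_t,\cdot)$. The \emph{greedy policy} has $\varepsilon_t\equiv0$. We call $(M,(\alpha_n),(\varepsilon_t))$ a \emph{tuning}. A tuning may depend on $T$, $d$ and $\beta$.

Our upper bounds use
\begin{equation}\label{eq:tuning}
M=H,\qquad \alpha_n=\frac1{m+\kappa n},\qquad\text{where } m\geq1 \text{ and } 0\leq\kappa\leq1-\beta .
\end{equation}
Given a failure probability $\delta\in(0,1]$, we write $\ell=\log(3dT/\delta)$. Note that $\ell>1$.

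\subsection{Regret}\label{sec:regret}

The regret is the sum of the gaps of the chosen actions,
\[
\Reg(T)=\sum_{t<T}\big[V^\star(s_t)-Q^\star(x_t)\big].
\]
The Bellman equation gives
\begin{equation}\label{eq:rewards}
\E\sum_{t<T}\big[(1-\beta)V^\star(s_t)-r_t\big]=\E\,\Reg(T)+\beta\,\E\big[V^\star(s_T)-V^\star(s_0)\big].
\end{equation}
So, up to an additive $H$, the expected regret is the shortfall in reward considered by \cite{liu}. We measure how far a policy departs from the greedy one by
\[
G(T)=\sum_{t<T}\big[V_t(s_t)-Q_t(x_t)\big].
\]
This is zero for the greedy policy. For the $\varepsilon$-greedy policy, $\E\,G(T)\leq W\sum_{t<T}\varepsilon_t$.

\section{One-Sided Tracking Theorem}\label{sec:track}

Under an arbitrary policy the table need not approach $Q^\star$, since some entries may never be updated. We show that it nonetheless never falls far below $Q^\star$. Define
\[
w_{n,0}=\prod_{j=1}^n(1-\alpha_j),\qquad
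w_{n,i}=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)\quad(1\leq i\leq n),\qquad
\Pi_n=\prod_{j=1}^n\big(1-(1-\beta)\alpha_j\big).
\]
The following facts are elementary and are proved in the appendix.

\begin{proposition}\label{prop:w}
For any step sizes in $[0,1]$:\\
a) If $z_n=(1-\alpha_n)z_{n-1}+\alpha_ny_n$, then $z_n=w_{n,0}z_0+\sum_{i=1}^nw_{n,i}y_i$. Also $\sum_{i=0}^nw_{n,i}=1$.\\
b) $w_{n,0}\leq\Pi_n^H$ and $\Pi_n-w_{n,0}\geq\beta\,\Pi_n(1-w_{n,0})$.\\
c) For the step sizes in \eqref{eq:tuning}, $w_{n,i}\leq\alpha_n$ for $1\leq i\leq n$. If $\kappa=1-\beta$, then $\Pi_n=m\alpha_n$.
\end{proposition}

\begin{theorem}\label{thm:track}
Use \eqref{eq:tuning} with any policy. Suppose that either\\
a) $\eta=\omega\sqrt{\ell/m}$, or\\
b) $\kappa=1-\beta$, $m\geq\ell$ and $\eta=3H(\ell/m)^{1/(1+\beta)}$.\\
Then, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:track}
Q_t(x)\geq Q^\star(x)-H\eta\qquad\text{for all } x \text{ and all } t\leq T .
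\end{equation}
\end{theorem}

Part a) is the noise level of a step of size $1/m$. Part b) has a better power of $m$. The reason is that the early updates, which are the noisiest, are covered by what remains of the initial value. Neither part involves the mixing time, the stationary distribution or the rate of change of the policy.

\begin{proof}
Fix $x$ and let $(r^{(i)},s^{(i)})$, $i\geq1$, be its outcomes. The variables $Y_i=r^{(i)}+\beta V^\star(s^{(i)})$ are i.i.d., lie in $[0,H]$ and have mean $Q^\star(x)$. We claim that for each $1\leq n\leq T$, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:claim}
w_{n,0}H+\sum_{i=1}^nw_{n,i}Y_i\geq Q^\star(x)-\eta .
\end{equation}
By Proposition~\ref{prop:w}c), $\sum_{i\geq1}w_{n,i}^2\leq\alpha_n\leq1/m$. In case a), the claim follows from Hoeffding's inequality and $H\geq Q^\star(x)$.

In case b), let $p=1-Q^\star(x)/H$, $y=m\alpha_n$ and $z=\ell/m$. All three lie in $[0,1]$. Since $H-Y_i\in[0,H]$ has mean $Hp$, its variance is at most $H^2p$. Bernstein's inequality gives, with probability at least $1-e^{-\ell}$,
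\[
\sum_{i=1}^nw_{n,i}\big(Y_i-Q^\star(x)\big)\geq-H\big(\sqrt{2pyz}+z/3\big).
\]
On this event the left side of \eqref{eq:claim} is at least
\begin{equation}\label{eq:deficit}
Q^\star(x)-H\big(\sqrt{2pyz}-p\,w_{n,0}+z/3\big).
\end{equation}
If $z\geq1/3$ then $\eta\geq H$ and the claim is trivial. So assume $z<1/3$, which implies $m>3$. We need a lower bound on $w_{n,0}$. Since $1-\alpha\geq\exp\{-\alpha/(1-\alpha)\}$ and $\kappa=1/H$,
\[
w_{n,0}\geq\exp\Big\{-\sum_{j=1}^n\alpha_j-\sum_{j=1}^n\frac{\alpha_j^2}{1-\alpha_j}\Big\}\geq y^He^{-3H/(2m)} .
\]
Here we bounded $\sum\alpha_j\leq H\log(1/y)$ and $\sum\alpha_j^2\leq H/m$ by integrals.

The conclusion \eqref{eq:track} is trivial when $\eta\geq1$, so it suffices to prove the claim when $\eta<1$. Then $3H/m\leq\eta<1$, and so $w_{n,0}\geq e^{-1/2}y^H$. The difference $\sqrt{2pyz}-p\,w_{n,0}$ is therefore positive only if $py^{2H-1}<2ez$. In that case $(py)^{2H-1}<2ez$. Using $H/(2H-1)=1/(1+\beta)$, and putting $u=py$, we get
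\[
\sqrt{2pyz}-p\,w_{n,0}\leq\sqrt{2uz}-e^{-1/2}u^H
=z^{1/(1+\beta)}\big(\sqrt{2b}-e^{-1/2}b^H\big),\qquad b:=u\,z^{-1/(2H-1)} .
\]
The last bracket is at most $\sqrt2$ when $b\leq1$. When $b>1$ it is at most $\sqrt{2b}-e^{-1/2}b\leq e^{1/2}/2$. Hence the bracket in \eqref{eq:deficit} is at most $3z^{1/(1+\beta)}$, and the claim holds.

By a union bound, \eqref{eq:claim} holds for all $x$ and all $n\leq T$ with probability at least $1-\delta/2$; it is trivial for $n=0$. On this event we prove \eqref{eq:track} by induction on $t$. Suppose that it holds before time $t$, and that $x$ was used at times $t_1<\dots<t_n<t$. Then $V_{t_i}\geq V^\star-H\eta$, and Proposition~\ref{prop:w}a) gives
\[
Q_t(x)=w_{n,0}H+\sum_{i=1}^nw_{n,i}\big[r^{(i)}+\beta V_{t_i}(s^{(i)})\big]
\geq Q^\star(x)-\eta-\beta H\eta=Q^\star(x)-H\eta. \qedhere
\]
\end{proof}

\section{Regret Upper Bound}\label{sec:upper}

We now let the table choose the actions.

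\begin{theorem}\label{thm:upper}
Use \eqref{eq:tuning} with any policy, on any decision process with at most $d$ pairs.\\
a) Let $T\geq d\ell$, $\kappa=1-\beta$ and $m=\ell\,(T/(d\ell))^\theta$. With probability at least $1-\delta$,
\[
\Reg(T)\leq\frac{7H}{\beta}\,(d\ell)^{1-\theta}\,T^\theta+G(T).
\]
b) Let $\kappa=0$ and $1\leq m\leq T$. With probability at least $1-\delta$,
\[
\beta\,\Reg(T)+(1-\beta)\sum_{t<T}\big|Q_t(x_t)-Q^\star(x_t)\big|
\leq2dmH+4\omega T\sqrt{\ell/m}+\beta\,G(T).
\]
\end{theorem}

For the greedy policy, part a) is \eqref{eq:informal}. Part b) concerns a constant step size. With $m=\ell^{1/3}(T/d)^{2/3}$ it gives regret $O(\beta^{-1}H(d\ell)^{1/3}T^{2/3})$ for the greedy policy. It also shows that the table tracks $Q^\star$ on the pairs that are being used. In both parts there is a cost of order $dmH$ for removing the initial optimism, and a cost $T\eta$ for the noise that the optimism fails to cover.

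\begin{proof}
Take $\eta$ from Theorem~\ref{thm:track}b) for part a), and from Theorem~\ref{thm:track}a) for part b). Since \eqref{eq:track} always holds with $\eta=1$, we may replace $\eta$ by $\min\{\eta,1\}$. We work on the event \eqref{eq:track}. Define
\[
e_t(x)=Q_t(x)-Q^\star(x)+H\eta\geq0,\qquad
\Phi_t=\sum_x\big(m+\kappa N_t(x)\big)e_t(x).
\]
After step $t$, the weight of $x_t$ in this sum is the reciprocal of the step size just used. So \eqref{eq:update} gives the identity
\[
\Phi_{t+1}-\Phi_t=\kappa\,e_t(x_t)+r_t+\beta V_t(s_{t+1})-Q_t(x_t).
\]
Let $\xi_t=r_t+\beta V^\star(s_{t+1})-Q^\star(x_t)$. Adding $(1-\beta-\kappa)e_t(x_t)$ to both sides gives
\begin{equation}\label{eq:phi}
\Phi_{t+1}-\Phi_t+(1-\beta-\kappa)e_t(x_t)
=\xi_t+\eta+\beta\big[(V_t-V^\star)(s_{t+1})-(Q_t-Q^\star)(x_t)\big].
\end{equation}

We show that the bracket telescopes, leaving the regret. Let $U_t=(V_t-V^\star)(s_t)$. First,
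\begin{equation}\label{eq:u1}
(Q_t-Q^\star)(x_t)=U_t+\big[V^\star(s_t)-Q^\star(x_t)\big]-\big[V_t(s_t)-Q_t(x_t)\big].
\end{equation}
Second,
\begin{equation}\label{eq:u2}
(V_t-V^\star)(s_{t+1})\leq U_{t+1}+1/m .
\end{equation}
Indeed, if $s_{t+1}\neq s_t$ then step $t$ changes no entry at $s_{t+1}$. If $s_{t+1}=s_t$ then the bracket in \eqref{eq:update} is at least $-(1-\beta)Q_t(x_t)\geq-1$, so the entry falls by at most $1/m$.

Substitute \eqref{eq:u1} and \eqref{eq:u2} into \eqref{eq:phi} and sum over $t<T$. We have $\Phi_0\leq2dmH$ and $U_0\geq0$. If $a$ maximizes $Q_T(s_T,\cdot)$, then $\beta U_T\leq e_T(s_T,a)\leq\Phi_T$. Therefore
\begin{equation}\label{eq:master}
\beta\,\Reg(T)+(1-\beta-\kappa)\sum_{t<T}e_t(x_t)
\leq2dmH+T\eta+\sum_{t<T}\xi_t+\frac Tm+\beta\,G(T).
\end{equation}
The $\xi_t$ are martingale differences with conditional range at most $\omega$. By the Azuma--Hoeffding inequality, $\sum_{t<T}\xi_t\leq\omega\sqrt{T\ell}$ with probability at least $1-\delta/2$.

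\medskip
\noindent a) Let $B=(d\ell)^{1-\theta}T^\theta$. The choice of $m$ gives $m\geq\ell$, $dm=B$ and $T\eta\leq3HB$. Since $\theta\geq1/2$ and $T\geq d\ell$, both $\sqrt{T\ell}$ and $T/m$ are at most $B$. So the right side of \eqref{eq:master} is at most $7HB+\beta G(T)$.

\medskip
\noindent b) We have $(1-\beta)|Q_t-Q^\star|\leq(1-\beta)e_t+\eta$. Each of $T\eta$, $\omega\sqrt{T\ell}$ and $T/m$ is at most $\omega T\sqrt{\ell/m}$. The result follows from \eqref{eq:master}.
\end{proof}

\section{Regret Lower Bound}\label{sec:lower}

In this section $c$ and $C$ denote positive constants that depend only on $\beta$. Their values may change from line to line.

\begin{theorem}\label{thm:lower}
For each $\beta\in(0,1)$ there are $c,C>0$ with the following property. Let $T\geq C$ and $C\log^2T\leq d\leq T$. For every tuning with $0\leq M\leq T$, there is a decision process with at most $d$ pairs on which $\varepsilon$-greedy $Q$-learning has
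\[
\E\,\Reg(T)\geq\frac{c}{W\log^2T}\;d^{1-\theta}\,T^\theta,\qquad\text{where } W=\max\{M,H\}.
\]
In this process every state can be reached from every other.
\end{theorem}

The step sizes and exploration probabilities are arbitrary. In particular, they need not be monotone. The bound matches the exponents of Theorem~\ref{thm:upper} whenever $M=T^{o(1)}$.

Following the argument in the introduction, we want a noisy action whose successor has been learned before the action is first tried. The difficulty is that this successor must also lead quickly back to the action, so that the learner faces the choice many times. We put a sequence of gates between them. At each gate the wrong action pays more at first and less later. The learner favours it until values have propagated, and by then the successor has been learned.

\subsection{The Decision Process}\label{sec:construct}

The process has integer parameters $L,k,K$ and a gap $g$ with
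\begin{equation}\label{eq:gap}
\zeta:=\beta^LW\leq g\leq1/16 .
\end{equation}
A \emph{corridor with reward $\rho$} is a path of $L$ states that can be entered only at its first state. Each state has one action, which pays $\rho$ and moves on. The process is built as follows.
\begin{itemize}
\item The \emph{hub} is a corridor with reward $1/2$. The process starts at its first state. Its last state leads to one of $K$ identical \emph{locks}, chosen uniformly.
\item A lock has $k$ \emph{gates} followed by a \emph{final state}. It is entered at its first gate.
\item A gate has two actions, each with its own corridor. \emph{Forward} pays $1/2$ and enters a corridor with reward $1/2$. That corridor leads to the next gate, or to the final state after gate $k$. \emph{Back} pays $1/2+\beta/4-2g$ and enters a corridor with reward $1/2-(1-\beta)/4$. That corridor leads to the hub.
\item The final state has two actions, and both lead to the hub. \emph{Risky} pays $0$ or $1$ with equal probability. \emph{Safe} pays $1/2-g$.
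\end{itemize}
Let $v=H/2$. The policy that plays forward and risky has value $v$ outside the back corridors. Against this value function, safe is worth $v-g$ and back is worth $v-2g+\beta^{L+1}/4\leq v-g$. So this policy is optimal, and back and safe each have gap at least $g$.

A \emph{round} runs from one entry into the hub to the next. \emph{Every round that does not end with risky has regret at least $g$.} With $\Lambda=(k+1)(L+1)$, a round takes at most $\Lambda$ steps and there are at most $2K\Lambda$ pairs.

The proof uses Lemmas~\ref{lem:low}--\ref{lem:noise}, which are stated in Section~\ref{sec:lemmas} and proved in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemma~\ref{lem:low} covers $M\leq3H/4$, so assume $M>3H/4$. Take
\[
L=\Big\lceil\frac{4\log T}{\log(1/\beta)}\Big\rceil,\qquad
k=\Big\lceil\frac{\log(200T)}{\log(4/3)}\Big\rceil,\qquad
K=\Big\lfloor\frac d{C_0\Lambda}\Big\rfloor,
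\]
and put
\[
\tau=\frac{\lfloor T/\Lambda\rfloor}K,\qquad
n=\big\lceil\tau^{2/(2+\beta)}\big\rceil,\qquad
\Delta=\frac1{24W\sqrt n}.
\]
Here $C_0\geq800$ is an integer depending only on $\beta$. Since $d\leq T$, we have $\tau\geq C_0$, and we choose $C_0$ large enough that $n\leq\tau/8$. Since $\Lambda\leq C\log^2T$, the hypothesis on $d$ ensures $K\geq1$. Also
\[
K\tau^\theta=K^{1-\theta}\lfloor T/\Lambda\rfloor^\theta\geq c\,d^{1-\theta}T^\theta/\log^2T .
\]
It is therefore enough to find a process with expected regret at least $cK\tau^\theta/W$.

We will use gaps $g\in[\beta\Delta/16,\,1/16]$. For large $T$ these satisfy \eqref{eq:gap}, because $\zeta\leq T^{-3}$ and $\Delta\geq T^{-3/2}/24$. We only count the first $K\tau$ rounds, which are complete by time $T$. The number of them that enter a given lock is binomial with mean $\tau$. By Chebyshev's inequality,
\begin{equation}\label{eq:entries}
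\P(\text{the lock is entered fewer than } \tau/2 \text{ times})\leq4/\tau\leq1/200 .
\end{equation}
There are three cases.

\medskip
\noindent\emph{Case 1: $\sum_{t<T}\varepsilon_t>Kn/10^4$.}
Use instead a single state with two actions, paying $0$ and $1$. The expected regret is at least $\frac12\sum_{t<T}\varepsilon_t\geq cKn\geq cK\tau^\theta$.

\medskip
\noindent\emph{Case 2: $\Pi_n\geq\Delta^{1-\beta}$.}
Take $g=\beta\Delta^{1-\beta}/16$. The index $N$ of Lemma~\ref{lem:gate} then exceeds $n$. Fix a lock. By that lemma and \eqref{eq:entries}, with probability at least $1/2$ the lock is entered at least $n$ times, and none of its first $n$ rounds reaches the final state. Summing over locks,
\[
\E\,\Reg(T)\geq\tfrac12Kng\geq cKn^{(1+\beta)/2}/W\geq cK\tau^\theta/W .
\]

\medskip
\noindent\emph{Case 3: neither of the above.}
By Proposition~\ref{prop:w}b),
\begin{equation}\label{eq:forgot}
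w_{j,0}\leq\Pi_n^H<\Delta\qquad\text{for all } j\geq n .
\end{equation}
Take $g=\beta\Delta/16$, so that $N$ is the first index with $\Pi_N<\Delta$. Fix a lock. Write the rewards of its risky action as $(1+\chi_i)/2$, where the $\chi_i$ are independent uniform signs. Let $Z_j=\sum_{i=1}^jw_{j,i}\chi_i$. Call $j\in\{n,\dots,2n-1\}$ \emph{unlucky} if $Z_j\leq-1/(4\sqrt n)=-6W\Delta$. Consider the events:
\begin{enumerate}
\item[(i)] at least $n/48$ indices are unlucky;
\item[(ii)] none of the first $N$ rounds that enter the lock reaches its final state;
\item[(iii)] fewer than $n/48$ exploration steps occur at its final state;
\item[(iv)] the lock is entered at least $\tau/2$ times.
\end{enumerate}
Event (i) has probability at least $1/48$ by Lemma~\ref{lem:noise}. Events (ii) and (iv) each fail with probability at most $1/200$, by Lemma~\ref{lem:gate} and \eqref{eq:entries}. By symmetry between the locks, the number of steps in (iii) has mean at most $n/10^4$. So (iii) also fails with probability at most $1/200$. All four events hold with probability at least $1/48-3/200>1/200$. Suppose that they do.

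By (ii), whenever the final state is reached the hub has been traversed more than $N$ times. By Lemma~\ref{lem:corridor}, the entry at the first state of the hub then lies in $[v-\zeta,\;v+W\Delta+\zeta]$. Since $M\geq v$ and $1/2+\beta v=v$, the entry for safe is always at least $v-g-\zeta$. By \eqref{eq:forgot} and Proposition~\ref{prop:w}a), the entry for risky after $j\geq n$ uses is at most
\[
v+2W\Delta+\zeta+Z_j/2 .
\]
If $j$ is unlucky, this is at most $v-W\Delta+\zeta$, which is strictly less than $v-g-\zeta$. Use number $j+1$ of risky can then only be an exploration step.

By (i) and (iii), there are fewer exploration steps than unlucky indices. So risky is used fewer than $2n\leq\tau/4$ times. By (iv), at least $\tau/4$ rounds in this lock have regret at least $g$. Summing over locks,
\[
\E\,\Reg(T)\geq\frac{K\tau g}{800}\geq\frac{cK\tau}{W\sqrt n}\geq\frac{cK\tau^\theta}W. \qedhere
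\]
\end{proof}

\subsection{Lemmas for Theorem \ref{thm:lower}}\label{sec:lemmas}

Lemma~\ref{lem:low} is the classical combination lock argument.

\begin{lemma}\label{lem:low}
Under the hypotheses of Theorem~\ref{thm:lower}, suppose that $M\leq3H/4$. Then there is a process with at most $d$ pairs, in which every state can be reached from every other, with $\E\,\Reg(T)\geq c\,d^{1-\theta}T^\theta$.
\end{lemma}

Lemma~\ref{lem:corridor} says that a corridor forgets its initial value at rate $\Pi_j$, whatever lies beyond it.

\begin{lemma}\label{lem:corridor}
After $j$ traversals of a corridor with reward $\rho\in[0,1]$, the entry at its first state is within $\zeta$ of $H\rho+(M-H\rho)\Pi_j$.
\end{lemma}

Lemma~\ref{lem:gate} says that the gates stay closed until $\Pi_j$ is of the order of the gap.

\begin{lemma}\label{lem:gate}
Suppose that $M\geq3H/4$ and that \eqref{eq:gap} holds. Let $N=\inf\{j:\Pi_j<16g/\beta\}$, which may be infinite. Fix a lock and an integer $R\leq T$. Call a round \emph{early} if it is among the first $R$ rounds and among the first $N$ rounds that enter this lock. The probability that some early round reaches the final state is at most $(3/4)^kT$.
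\end{lemma}

Lemma~\ref{lem:noise} says that no choice of weights reduces the noise below order $n^{-1/2}$.

\begin{lemma}\label{lem:noise}
Let $\chi_i$ be independent uniform signs and $Z_j=\sum_{i=1}^jw_{j,i}\chi_i$. Suppose that $w_{n,0}\leq1/2$. With probability at least $1/48$, at least $n/48$ of the indices $j\in\{n,\dots,2n-1\}$ have $Z_j\leq-1/(4\sqrt n)$.
\end{lemma}

\section{Applications}\label{sec:app}

\subsection{The Minimax Regret of Q-learning}

Define
\[
\mathcal R(T,d)=\inf\,\sup\,\E\,\Reg(T),
\]
where the infimum is over tunings with $M\in[0,H]$ and the supremum is over decision processes with at most $d$ pairs.

\begin{theorem}\label{thm:minimax}
For each $\beta\in(0,1)$ there are $c,C>0$ such that, for $T\geq C$ and $C\log^2T\leq d\leq T$,
\[
\frac c{\log^2T}\;\leq\;\frac{\mathcal R(T,d)}{d^{\frac1{2+\beta}}\,T^{\frac{1+\beta}{2+\beta}}}\;\leq\;C\sqrt{\log T}.
\]
\end{theorem}

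\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:upper}a) to the greedy policy with $\delta=1/T$. The bound $\Reg(T)\leq HT$ covers both the failure event and the case $T<d\ell$.
\end{proof}

The upper bound is attained with $\varepsilon_t\equiv0$. So, up to logarithms, random exploration does not improve the worst case.

\subsection{Average Reward}

Suppose that a number $J^\star$ and a function $h$ satisfy
\[
J^\star+h(s)=\max_a\E_{s,a}[r+h(s')],\qquad 0\leq h\leq D,
\]
for some $D\geq1$. Then $J^\star$ is the optimal average reward. Such a solution exists in every weakly communicating process \citep{puterman}. As in \cite{wei}, we treat the discount factor as a parameter of the algorithm.

\begin{theorem}\label{thm:average}
Let $\ell=\log(3dT^2)$ and $T\geq16D^3d\ell$. Choose $\beta$ so that $H=(DT/(d\ell))^{1/4}$. Greedy $Q$-learning with $M=H$ and constant step size $1/(\ell H^2)$ satisfies
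\[
TJ^\star-\E\sum_{t<T}r_t\leq32\,(d\ell)^{1/4}(DT)^{3/4}.
\]
\end{theorem}

\begin{proof}
Let $m=\ell H^2$ and $B=DT/H=(d\ell)^{1/4}(DT)^{3/4}$. Then $H\geq2D$, $\beta\geq1/2$, $dmH=B$ and $H^2\leq m\leq T$.

The discounted Bellman operator does not increase $HJ^\star+h$, because $h\geq0$. It does not decrease $HJ^\star+h-D$, because $h-D\leq0$. Hence $|V^\star-HJ^\star|\leq D$ and $\omega\leq3D$. Theorem~\ref{thm:upper}b) with $\delta=1/T$ gives
\[
\E\,\Reg(T)\leq2(2B+12B)+H\leq29B .
\]
By \eqref{eq:rewards}, $TJ^\star-\E\sum_{t<T}r_t\leq B+\E\,\Reg(T)+2D\leq32B$.
\end{proof}

We do not claim that the exponent $3/4$ is optimal.

\section{Conclusions and Future Work.}

$Q$-learning does not need a slowly changing policy, a mixing chain or an exploration bonus in order to learn efficiently. An initial value at the top of the range and small step sizes are enough. Its limitation is that one step-size sequence governs two different rates of forgetting. This fixes the regret exponent at $(1+\beta)/(2+\beta)$, which moves from $1/2$ to $2/3$ as the discount factor increases.

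Several questions remain. Our step sizes depend on $T$. Restarting at powers of two removes this dependence, but we do not know the best rate for a single run with an unknown horizon. The lower bound uses order $\log^2T$ pairs, so a smaller exponent is not excluded when $d$ is fixed and $T\to\infty$. It also weakens when the initial value grows as a power of $T$. It does not cover Boltzmann exploration, or step sizes that depend on more than the visit count. Finally, we have not determined the best dependence on $H$, and we have not considered function approximation.

\begin{thebibliography}{99}

\bibitem[Dann et~al.(2022)]{dann}
C.~Dann, Y.~Mansour, M.~Mohri, A.~Sekhari and K.~Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. \emph{ICML}, 2022.

\bibitem[Even-Dar and Mansour(2001)]{evendar}
E.~Even-Dar and Y.~Mansour. Convergence of optimistic and incremental Q-learning. \emph{NIPS}, 2001.

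\bibitem[He et~al.(2021)]{he}
J.~He, D.~Zhou and Q.~Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. \emph{NeurIPS}, 2021.

\bibitem[Jin et~al.(2018)]{jin}
C.~Jin, Z.~Allen-Zhu, S.~Bubeck and M.~I. Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.

\bibitem[Koenig and Simmons(1993)]{koenig}
S.~Koenig and R.~G. Simmons. Complexity analysis of real-time reinforcement learning. \emph{AAAI}, 1993.

\bibitem[Li et~al.(2024)]{li}
G.~Li, C.~Cai, Y.~Chen, Y.~Wei and Y.~Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Operations Research}, 72(1), 2024.

\bibitem[Liu and Su(2020)]{liu}
S.~Liu and H.~Su. Regret bounds for discounted MDPs. arXiv:2002.05138, 2020.

\bibitem[Nanda and Chen(2025)]{nanda}
P.~Nanda and Z.~Chen. A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132, 2025.

\bibitem[Puterman(1994)]{puterman}
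M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem[Qu and Wierman(2020)]{qu}
G.~Qu and A.~Wierman. Finite-time analysis of asynchronous stochastic approximation and Q-learning. \emph{COLT}, 2020.

\bibitem[Singh et~al.(2026)]{singh}
R.~Singh, S.~Chandak, E.~Moulines, V.~S. Borkar and N.~Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.

\bibitem[Strehl et~al.(2006)]{strehl}
A.~L. Strehl, L.~Li, E.~Wiewiora, J.~Langford and M.~L. Littman. PAC model-free reinforcement learning. \emph{ICML}, 2006.

\bibitem[Sutton and Barto(2018)]{sutton}
R.~S. Sutton and A.~G. Barto. \emph{Reinforcement Learning: An Introduction}, 2nd edition. MIT Press, 2018.

\bibitem[Szita and L\H{o}rincz(2008)]{szita}
I.~Szita and A.~L\H{o}rincz. The many faces of optimism: a unifying approach. \emph{ICML}, 2008.

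\bibitem[Tsitsiklis(1994)]{tsitsiklis}
J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16:185--202, 1994.

\bibitem[Wainwright(2019)]{wainwright}
M.~J. Wainwright. Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

\bibitem[Walton(2020)]{walton}
N.~Walton. An adiabatic theorem for policy tracking with TD-learning. arXiv preprint, October 2020.

\bibitem[Watkins and Dayan(1992)]{watkins}
C.~J. C.~H. Watkins and P.~Dayan. Q-learning. \emph{Machine Learning}, 8:279--292, 1992.

\bibitem[Wei et~al.(2020)]{wei}
C.-Y. Wei, M.~Jafarnia-Jahromi, H.~Luo, H.~Sharma and R.~Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. \emph{ICML}, 2020.

\bibitem[Whitehead(1991)]{whitehead}
S.~D. Whitehead. A complexity analysis of cooperative mechanisms in reinforcement learning. \emph{AAAI}, 1991.

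\end{thebibliography}

\appendix

\section{Additional Proof for Section \ref{sec:track}}

\begin{proof}[Proof of Proposition \ref{prop:w}]
a) The formula follows by induction. Taking $z_0=y_i=1$ shows that the weights sum to one.

b) Bernoulli's inequality gives $1-\alpha\leq(1-\alpha/H)^H$, and so $w_{n,0}\leq\Pi_n^H$. Next, $\Pi_n=(1-\alpha_n)\Pi_{n-1}+\alpha_n\beta\Pi_{n-1}$ and $\Pi_n$ is non-increasing. By part a),
\[
\Pi_n=w_{n,0}+\beta\sum_{i=1}^nw_{n,i}\Pi_{i-1}\geq w_{n,0}+\beta\,\Pi_n(1-w_{n,0}).
\]

c) Since $1/\alpha_{i+1}-1\leq1/\alpha_i$, we have $\alpha_i(1-\alpha_{i+1})\leq\alpha_{i+1}$. Hence $w_{n,i}\leq w_{n,i+1}\leq\dots\leq w_{n,n}=\alpha_n$. If $\kappa=1-\beta$, the $j$-th factor of $\Pi_n$ is $(m+\kappa(j-1))/(m+\kappa j)$, and the product telescopes.
\end{proof}

\section{Additional Proofs for Section \ref{sec:lower}}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Let $A=\lfloor\sqrt d\rfloor$ and $J=\lceil\log(8T)/\log A\rceil$. If the constant $C$ in Theorem~\ref{thm:lower} is large enough, then $J\leq\sqrt d$ and $A\geq\max\{2,\beta^{-6}\}$.

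Take states $1,\dots,J$ with $A$ actions each, and start at state $1$. At each state one action advances cyclically to the next state, and the others return to state $1$. Every reward is $M/H$, except that advancing from $J$ pays an extra $1/4$. Then
\[
V^\star(j)=M+\frac{\beta^{J-j}}{4(1-\beta^J)},
\]
and every non-advancing action has gap at least $(1-\beta)\beta^J/4$.

Until the extra reward is collected, every entry equals $M$ and so the actions are uniform. Collecting it takes $J$ consecutive advances. This happens before time $T$ with probability at most $TA^{-J}\leq1/8$. So each step is non-advancing with probability at least $7/16$, and $\E\,\Reg(T)\geq cT\beta^J$.

Suppose that $d\leq T^{1/3}$. Since $A\geq\beta^{-6}$, we have $T\beta^J\geq cT^{5/6}\geq c\,d^{1/2}T^{2/3}\geq c\,d^{1-\theta}T^\theta$. If instead $d>T^{1/3}$, then $J$ is bounded, and $T\beta^J\geq cT\geq c\,d^{1-\theta}T^\theta$.
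\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corridor}]
The sequence $f_j=H\rho+(M-H\rho)\Pi_j$ lies in $[0,W]$ and satisfies
\begin{equation}\label{eq:f}
f_0=M,\qquad f_j=(1-\alpha_j)f_{j-1}+\alpha_j(\rho+\beta f_{j-1}).
\end{equation}
Let $u_j(i)$ be the entry at the $i$-th state after $j$ traversals, minus $f_j$. Then $u_0(i)=0$ and
\[
u_j(i)=(1-\alpha_j)u_{j-1}(i)+\alpha_j\beta\,u_{j-1}(i+1),\qquad 1\leq i\leq L.
\]
Here $u_{j-1}(L+1)$ denotes the value used for the state beyond the corridor in traversal $j$, minus $f_{j-1}$. Its modulus is at most $W$. Induction on $j$ gives $|u_j(i)|\leq\beta^{L+1-i}W$. Now take $i=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gate}]
We first compare the two entries at a gate. The $i$-th update of either action uses the first entry of its corridor after $i-1$ traversals. By Lemma~\ref{lem:corridor}, \eqref{eq:f} and Proposition~\ref{prop:w}a), the entry for forward after $j$ uses is at most
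\[
F(j):=v+(M-v)\Pi_j+\zeta(1-w_{j,0}).
\]
The function $F$ is non-increasing. Indeed,
\[
F(j)-F(j-1)=-\alpha_j\big[(1-\beta)(M-v)\Pi_{j-1}-\zeta w_{j-1,0}\big],
\]
and we have $(1-\beta)(M-v)\geq1/4\geq\zeta$ and $\Pi_{j-1}\geq w_{j-1,0}$.

The back corridor has $H\rho=v-1/4$, and the back action pays $\rho+1/4-2g$. In the same way, the entry for back after $j$ uses is at least
\begin{align*}
&v-\tfrac14+\big(M-v+\tfrac14\big)\Pi_j+\big(\tfrac14-2g-\zeta\big)(1-w_{j,0})\\
&\qquad=F(j)+\tfrac14(\Pi_j-w_{j,0})-(2g+2\zeta)(1-w_{j,0})\\
&\qquad\geq F(j)+\big(\tfrac14\beta\,\Pi_j-4g\big)(1-w_{j,0}).
\end{align*}
The inequality uses Proposition~\ref{prop:w}b) and $\zeta\leq g$. For $j<N$ the last line is at least $F(j)$.

Now consider a visit to the gate in an early round. Let $S$ be the number of earlier uses of forward at this gate, minus the number of earlier uses of back. Back has been used fewer than $N$ times. So if $S\geq0$, the entry for back is at least the entry for forward. Forward is then chosen with probability at most $1/2$, whatever the value of $\varepsilon_t$. Thus the conditional mean increment of $\max\{S,0\}$ is at most $0$ if $S\neq0$, and at most $1/2$ if $S=0$.

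Let $X_i$ be the number of early rounds that reach gate $i$, and let $X_{k+1}$ be the number that reach the final state. Let $S_i$ be the value of $S$ at gate $i$ after the early rounds. Whether a visit is early is known before the action is chosen. Summing the increments therefore gives $\E\,S_i\leq\frac12\E\,X_i$. Since $X_{i+1}=(X_i+S_i)/2$,
\[
\E\,X_{i+1}\leq\tfrac34\,\E\,X_i .
\]
As $X_1\leq T$, Markov's inequality gives $\P(X_{k+1}\geq1)\leq(3/4)^kT$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
For $n\leq j<2n$, the Cauchy--Schwarz inequality gives
\[
\sigma_j^2:=\E Z_j^2=\sum_{i=1}^jw_{j,i}^2\geq\frac{(1-w_{j,0})^2}j\geq\frac1{8n}.
\]
Since $\E Z_j^4\leq3\sigma_j^4$, the Paley--Zygmund inequality gives $\P(Z_j^2\geq\sigma_j^2/2)\geq1/12$. By symmetry, $\P(Z_j\leq-1/(4\sqrt n))\geq1/24$. Let $Y\in[0,1]$ be the fraction of indices $j$ for which this event occurs. Then
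\[
\frac1{24}\leq\E\,Y\leq\frac1{48}+\P\Big(Y\geq\frac1{48}\Big),
\]
which gives the result.
\end{proof}

\end{document}
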